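\documentclass[smallextended,envcountsect,envcountsame]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\dist}{dist}

\title{The Implicit Bias of Sign Descent and of $\ell_p$ Steepest Descent on Least Squares Is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
On a consistent least-squares problem, steepest descent in the $\ell_p$ norm stops at one of the solutions. For $p=2$ and a start at the origin, this is the minimum-norm solution, which can be computed in polynomial time. We prove that for $p=\infty$ and for every rational $p\ge1$ other than $2$, computing the selected solution is PSPACE-hard. Thus the implicit bias of these flows has no efficiently verifiable description unless $\mathrm{NP}=\mathrm{PSPACE}$. For the sign gradient flow, hardness holds at constant relative accuracy and for data with entries in $\{0,\pm1,\pm2\}$. Constant-accuracy hardness also holds for the greedy coordinate flow, and for scaled Sign Gradient Descent and its face-aware variants run with their certified step. The statements cover every trajectory, so they do not depend on how zeros and ties are resolved. The proof embeds triangular differential systems into weighted least squares and uses them to evaluate quantified Boolean formulas. It also gives strongly convex quadratics on which the sign flow switches exponentially many times.
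\end{abstract}
\keywords{Sign gradient descent \and norm-constrained flows \and implicit bias \and sliding modes \and computational complexity}

\section{Introduction}

When a linear system has many solutions, the optimization method decides which one is returned. This selection is called the implicit bias of the method. We study it for the simplest objective,
\begin{equation}
f(x)=\tfrac12\|Mx-y\|_2^2,\qquad Mx=y\ \text{solvable},
\label{eq:ls}
\end{equation}
and for the norm-constrained flow
\begin{equation}
\dot x(t)\in\operatorname*{argmin}_{\|v\|_p\le1}\langle\nabla f(x(t)),v\rangle,\qquad x(0)=0.
\label{eq:flow}
\end{equation}
The case $p=\infty$ is the continuous-time form of Sign Gradient Descent (SignGD). The case $p=1$ is greedy coordinate descent with infinitesimal steps, known in statistics as forward stagewise regression.

Leplat, Mayorga, Hildebrand, and Gasnikov~\cite{leplat} prove that such flows exist and reach the optimal level in finite time under a Polyak--\L{}ojasiewicz (PL) inequality. They describe crossing and sliding at a single switch, and they design updates that follow the sliding motion. Their analysis does not say how many switches occur or where the trajectory stops. We call the first point of a trajectory at which $f=0$ its \emph{endpoint}.

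For $p=2$ the endpoint is $M^+y$. For other $p$ it need not be the solution of least $\ell_p$ norm~\cite{gunasekar}, but one could still hope for another regularizer, possibly depending on the data. We show that no efficient description exists, under standard complexity assumptions. Let $\Phi$ be a quantified Boolean formula. Throughout, $\chi=1$ if $\Phi$ is true and $\chi=-1$ otherwise. Computing $\chi$ is PSPACE-complete~\cite{stockmeyer}.

\begin{theorem}[Only the Euclidean endpoint is tractable]\label{thm:main}
Fix $p\in[1,\infty]$, rational or infinite, with $p\ne2$. From $\Phi$ one can construct in polynomial time a rational instance of~\eqref{eq:ls} and a vector $c\in\{0,\pm1\}^d$ with at most four nonzero entries, such that every endpoint $x$ of~\eqref{eq:flow} satisfies $\chi\langle c,x\rangle\ge1$. Hence finding a point within $\ell_\infty$ distance $1/5$ of an endpoint is PSPACE-hard.
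\end{theorem}

For the two polyhedral norms, even a coarse approximation is hard. This extends to the discrete methods of~\cite{leplat}. Fix $\rho\in(0,1]$, let $L$ be any valid $\ell_\infty$ smoothness constant of $f$, and write $g_k=\nabla f(x_k)$. A \emph{certified sign scheme} is a sequence with $x_0=0$ and
\begin{equation}
\begin{gathered}
x_{k+1}=x_k-\eta_k\,\pi_k\odot\sign(g_k),\qquad \eta_k=\|g_k\|_1/L,\\
f(x_{k+1})\le f(x_k)-\tfrac{\rho}{2}\,\eta_k\|g_k\|_1,
\end{gathered}
\label{eq:scheme}
\end{equation}
where $\pi_k\in[0,1]^d$ and $\pi_{k,i}=1$ unless $k\ge1$ and $g_{k-1,i}\,g_{k,i}<0$. Scaled SignGD and the safeguarded one-hit and two-hit rules of~\cite{leplat} have this form.

\begin{theorem}[Hardness at constant relative accuracy]\label{thm:coarse}
In each case below, a rational instance of~\eqref{eq:ls} with the stated property can be constructed from $\Phi$ in polynomial time.
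\begin{itemize}
\item[(i)] All entries of $M$ and $y$ lie in $\{0,\pm1,\pm2\}$, and every endpoint of the $\ell_\infty$ flow satisfies $\chi x_d\ge0.9\|x\|_\infty>0$.
\item[(ii)] Every endpoint of the $\ell_1$ flow satisfies $\chi(x_{d-1}-x_d)\ge0.9\|x\|_\infty>0$.
\item[(iii)] Every certified sign scheme converges, and its limit $x$ satisfies $\chi x_d\ge0.9\|x\|_\infty>0$.
\end{itemize}
\end{theorem}

The proofs have four parts.
\begin{itemize}
\item \textbf{Triangular systems.} A Hessian is symmetric, so influence between coordinates is always mutual. We show that row weights can make it almost one-way, uniformly for all time (Section~\ref{sec:cascade}).
\item \textbf{Relay circuits.} An acyclic circuit of gates $v\mapsto\int_0^t\mathbf 1[v>0]$ can evaluate $\Phi$ (Section~\ref{sec:circuit}).
\item \textbf{Relays from the geometry.} Every $\ell_p$ flow with $1<p\le\infty$ and $p\ne2$ can imitate these gates. This also gives exponentially many switches of the sign flow (Section~\ref{sec:relay}).
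\item \textbf{Readout.} The circuit is erased as the residual tends to zero. We store its answer in the kernel of $M$ (Section~\ref{sec:readout}) and show that the answer survives perturbation and discretization (Section~\ref{sec:robust}).
\end{itemize}

\subsection{Notation and Assumptions}
We write $|\cdot|$ for the maximum norm. The set-valued sign $\Sign$ agrees with $\sign$ away from zero, and $\Sign(0)=[-1,1]$. Trajectories are absolutely continuous, and differential relations hold almost everywhere. A trajectory is extended as a constant after its endpoint.

We use two results from~\cite[Section~3]{leplat}. First, trajectories exist. Second, if $\|\nabla f\|_*^2\ge2\mu f$ everywhere, where $\|\cdot\|_*$ is the dual norm, then
\begin{equation}
\text{a trajectory at $x$ reaches its endpoint within time }\sqrt{2f(x)/\mu}.
\label{eq:arrival}
\end{equation}
For~\eqref{eq:ls} one may take $\mu=\lambda/d$, where $\lambda$ is the least positive eigenvalue of $M^\top M$. Multiplying $f$ by a positive number leaves the trajectories unchanged. Multiplying $y$ by $\Theta>0$ dilates them by $\Theta$ in space and time.

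A positive number is \emph{moderate} if it lies between $2^{-N}$ and $2^{N}$, where $N$ is a fixed polynomial in the bit size of the data at hand. By Cramer's rule, $\lambda$ and the norm of the inverse of a rational matrix are moderate. The letter $C$ denotes moderate constants, and $c_p,C_p>0$ depend only on $p$. Both may change from line to line. Whenever a parameter is taken small or large enough, a moderate rational value suffices.

\section{Related Work}

\paragraph{Implicit bias of steepest descent.}
SignGD is studied as a compressed method in~\cite{bernstein} and as $\ell_\infty$ steepest descent in~\cite{balles}. Gunasekar et al.~\cite{gunasekar} characterize the limit of mirror descent on least squares, and the limiting margin of steepest descent in separable classification. For steepest descent on least squares they give an example in which the minimum-norm solution is missed even with infinitesimal steps. Wilson et al.~\cite{wilson} compute the limit of adaptive methods on specially structured data. Recent work treats mini-batch classification~\cite{li} and reparameterized models~\cite{jacobs}. The relation between the $\ell_1$ flow and the Lasso is described in~\cite{efron,hastie}.

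\paragraph{Long paths.}
Exponentially long paths are known for the simplex method~\cite{klee} and for the Lasso~\cite{mairal}. These constructions add variables at rapidly separated scales, an idea that we also use. A long path does not by itself make its points hard to compute: each point of the Lasso path solves a convex program.

\paragraph{Algorithms as computers.}
Predicting the path of certain simplex rules is PSPACE-complete~\cite{adler,fearnley}. The closest result that we know for a gradient method is due to Chatziafratis, Roughgarden, and Wang~\cite{chatz}. They show that online gradient descent, cycling through a list of losses, can simulate polynomial-space computation. Kawamura~\cite{kawamura} proves PSPACE-completeness for Lipschitz differential equations, through a layered system of polynomial depth and exponential duration. Our circuit has this shape, and it clears its memory by uncomputation in the manner of Bennett~\cite{bennett}.

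\paragraph{Positioning.}
Here the objective is one fixed convex quadratic, so the only nonlinearity is the norm. To our knowledge, no hardness result was known for the limit of steepest descent in this setting. We use two classical tools: diagonal Lyapunov functions for relay systems~\cite{utkin}, and the contraction estimate for monotone flows~\cite{brezis}.

\section{Triangular Systems inside Least Squares}\label{sec:cascade}

Until Section~\ref{sec:robust} we assume $1<p\le\infty$ and $p\neq2$. For finite $p$, put
\[
s=\frac1{p-1}\ne1,\qquad\psi(z)=\sign(z)|z|^s .
\]
For $p=\infty$, put $s=0$ and $\psi=\Sign$, and read $|z|^0$ as $\mathbf 1[z\ne0]$. On vectors, $\psi$ acts componentwise. Before the endpoint, the velocity in~\eqref{eq:flow} is a positive multiple of an element of $-\psi(\nabla f)$. After a change of time, which is the identity for $p=\infty$, every trajectory therefore solves
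\begin{equation}
\dot x\in-\psi(\nabla f(x)),\qquad t\ge0,
\label{eq:unnormalized}
\end{equation}
and its endpoint is $x(\infty)$. We use this time scale from now on.

\subsection{Cascades}
A \emph{cascade} is a system
\begin{equation}
\dot u\in-\psi(Au-b),\qquad u(0)=0\in\R^m,
\label{eq:cascade}
\end{equation}
where $A$ and $b$ are rational, $A$ is lower triangular, and each $A_{ii}$ is the square of a positive rational. Its \emph{residual} is $Au-b$, and its \emph{equilibrium} is $A^{-1}b$. A \emph{signal} is a rational affine function of $u$, viewed as a function of time. A signal that vanishes at the equilibrium is a linear function of the residual.

We build cascades by appending \emph{units} $\dot u\in\psi(v-au)$, where $v$ is an earlier signal and $a>0$ is a rational square. Appending a unit does not affect earlier ones.

\begin{lemma}[Stability for all time]\label{lem:stable}
There is a moderate $C$, depending only on $A$, with the following property. If $u$ and $u'$ solve~\eqref{eq:cascade} with continuous right-hand sides $b(t)$ and $b'(t)$, then $\sup_t|u-u'|\le C\sup_t|b-b'|$.
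\end{lemma}
\begin{proof}
Consider one unit with two inputs $v,v'$. Wherever $a(u-u')>\sup|v-v'|$, we have $v-au<v'-au'$, so $\dot u\le\dot u'$ by monotonicity of $\psi$. By symmetry,
\begin{equation}
a\sup|u-u'|\le\sup|v-v'|
\label{eq:scalar}
\end{equation}
on every interval $[0,t]$. Apply this to the rows of $A$ in order. \qed
\end{proof}

Taking $b'=0$ and $u'=0$ gives $|u|\le C|b|$. With the standard local existence theorem~\cite{aubin}, this shows that a cascade has a unique solution on $[0,\infty)$.

\subsection{The Embedding}
We now realize a cascade as a least-squares flow. We also attach extra coordinates $w_j$, called \emph{registers}, which will hold the answer.

\begin{proposition}[Embedding]\label{prop:embed}
Let a cascade with residual $\bar z(t)$ and vectors $c_1,\dots,c_r\in\Q^m$ be given. For $\varepsilon>0$ such that $\varepsilon$ and $\varepsilon^{2/p}$ are rational, define
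\begin{gather*}
x_i=\varepsilon^{2i/p}u_i,\qquad x_{m+j}=\varepsilon^{2(m+1)/p}w_j,\qquad F_{ij}=\varepsilon^{2(m+1-i)}A_{ii}\,c_{j,i},\\
z=Au-b-Fw,\qquad f(x)=\frac12\sum_{i=1}^m\frac{\varepsilon^{2i}}{A_{ii}}\,z_i^2 .
\end{gather*}
This is a rational instance of~\eqref{eq:ls} with full row rank. There is a moderate $C$, independent of $\varepsilon$, such that for $\varepsilon\le1/C$ every trajectory satisfies
\begin{gather}
\dot w_j\in\psi(\langle c_j,z\rangle),\label{eq:register}\\
\int_t^\infty|z|^s\le C|z(t)|\qquad\text{for all }t\ge0,\label{eq:tail}\\
|z(t)-\bar z(t)|\le C\varepsilon\qquad\text{for all }t\ge0.\label{eq:close}
\end{gather}
Estimate~\eqref{eq:tail} also holds for $\bar z$.
\end{proposition}
\begin{proof}
Differentiation gives
\[
\frac{\partial f}{\partial u_i}=\varepsilon^{2i}\tilde z_i,\qquad
\frac{\partial f}{\partial w_j}=-\varepsilon^{2(m+1)}\langle c_j,z\rangle,\qquad
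\tilde z_i:=z_i+\sum_{k>i}\varepsilon^{2(k-i)}\frac{A_{ki}}{A_{kk}}z_k .
\]
Since $1/p=s/(1+s)$, the powers of $\varepsilon$ cancel in~\eqref{eq:unnormalized}. We obtain~\eqref{eq:register} and $\dot u=-\sigma$ with $\sigma\in\psi(\tilde z)$.

We have $|\tilde z-z|\le C\varepsilon|z|$. While $z\ne0$, the quantities $|\sigma|=|\tilde z|^s$ and $|z|^s$ are therefore comparable, and $|\dot w|\le C|\sigma|$. Hence
\[
|\dot{\tilde z}+A\sigma|\le C\varepsilon|\sigma| .
\]
For $j<i$ and $\theta>0$, write
\[
\theta^i\sigma_i\sigma_j=\theta^{(i-j)/2}(\theta^{i/2}\sigma_i)(\theta^{j/2}\sigma_j).
\]
This shows that for small $\theta$, depending only on $A$, we have $\sum_i\theta^i\sigma_i(A\sigma)_i\ge\frac12\sum_i\theta^iA_{ii}\sigma_i^2$. Put $V=\sum_i\theta^i|\tilde z_i|^{1+s}/(1+s)$. Then $\dot V=\sum_i\theta^i\sigma_i\dot{\tilde z}_i$. For $s=0$ this uses that $\dot{\tilde z}_i=0$ almost everywhere on $\{\tilde z_i=0\}$. For small $\varepsilon$ we get $\dot V\le-|z|^{2s}/C$ while $z\ne0$, and so
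\[
\frac{d}{dt}V^{1/(1+s)}\le-|z|^s/C .
\]
Integration proves~\eqref{eq:tail}. The same computation without the error term applies to $\bar z$.

It follows that $|z|\le C$ and $|w|\le C$ for all time. Thus $\tilde z=Au-b'(t)$ with $|b'-b|\le C\varepsilon$, and Lemma~\ref{lem:stable} gives~\eqref{eq:close}. \qed
\end{proof}

\section{Relay Circuits and Quantified Formulas}\label{sec:circuit}

Fix an integer horizon $T$ and write $I[v](t)=\int_0^t\mathbf 1[v>0]$. A \emph{relay circuit} is a list of functions $q_0(t)=t$ and $q_j=I[v_j]$ on $[0,T]$, where each input $v_j$ is a rational affine combination of $q_0,\dots,q_{j-1}$. A function is \emph{available} if it is a rational affine combination of the $q_j$.

A function is \emph{integral} if it is affine on every interval $[k,k+1]$ and takes integer values at the integers. The circuit is \emph{regular} if each $v_j$ is integral and does not vanish identically on any such interval. All circuits in this section are regular.

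\subsection{Periodic Signals}
Let $P_k=8\cdot5^k$ and $T=P_N$.

\begin{lemma}[Frequency multiplication]\label{lem:periodic}
There is a regular circuit with $O(N)$ gates such that, for each $0\le k\le N$, any $P_k$-periodic integral function with $r$ affine pieces per period can be made available with $O(r)$ further gates. The coefficients of all gate inputs are bounded by a polynomial in $T$.
\end{lemma}
\begin{proof}
Let $P=P_k$, and suppose that the eight $P$-periodic hat functions with nodes at the multiples of $P/8$ are available. For $k=N$ they are combinations of the ramps $I[t-a]=(t-a)_+$.

Let $J=(a,b)+P\Z$, with integers $a,b$ and $P/4\le b-a\le3P/4$. Interpolate at the nodes the signed distance to $\partial J$, taken positive in $J$. This distance is affine on every cell that meets $\partial J$, and it has a constant strict sign on every other cell. The interpolant is therefore positive exactly on $J$ and zero exactly on $\partial J$. After multiplication by $P/8$ it is integral. One gate now gives a primitive of $\mathbf 1_J$.

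Any periodic arc with integer ends and length at most $P/2$ is a difference of two such arcs, as one sees by extending it by $P/4$. The derivative of the desired function is a combination of the indicators of at most $r+1$ arcs of length at most $P/2$. So $2(r+1)$ gates suffice. In particular, the hats of period $P/5$, scaled to be integral, cost $O(1)$ gates. Downward induction on $k$ completes the proof. \qed
\end{proof}

\subsection{Evaluating the Formula}
After adding dummy variables, we may assume that
\[
\Phi=\forall\xi_n\,\exists\xi_{n-1}\cdots\forall\xi_2\,\exists\xi_1\ \varphi(\xi),
\]
where $n\ge2$ is even and $\varphi$ is in conjunctive normal form. Put $\Phi_0=\varphi$ and $\Phi_k=\neg\exists\xi_k\,\Phi_{k-1}$. Then $\Phi_k$ depends on $\xi_{k+1},\dots,\xi_n$, and $\Phi_n=\Phi$. Let $\varrho(t)$ be the continuous function that equals $0$ for $t\le P_n/2-1$, equals $1$ for $t\ge P_n/2+1$, and is affine in between.

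\begin{proposition}[A circuit for $\Phi$]\label{prop:circuit}
Let $\Phi$ have length $\ell$, and let $N\ge n$. A regular circuit on $[0,P_N]$ in which $\chi\varrho$ is available can be constructed in time polynomial in $\ell$ and $N$.
\end{proposition}
\begin{proof}
\emph{Schedule.} A \emph{$k$-block} is an interval $[jP_k,(j+1)P_k]$. For $k\ge1$ it consists of five $(k-1)$-blocks, its children. Assign to $\xi_k$ the values $0,1,0,0,1$ on these children. The first two children will compute, the third will hold the result, and the last two will erase it.

Let $\beta_k$ be the periodic integral function that equals $\xi_k$ on each child, except on the first unit interval of the child, where it moves from the previous value. On each $0$-block $[8j,8j+8]$, all $\beta_k$ are constant on $[8j+1,8j+8]$.

\emph{Zero test.} For a set $Z$ of integers at mutual distance at least $4$, let $\omega_Z(t)=\max\{-1,1-\dist(t,Z)\}$. Suppose that $R\ge0$ is integral and equals a constant even integer on each window $[c-1,c+1]$, $c\in Z$. Then $\omega_Z-R$ is a regular input. The function $I[\omega_Z-R]$ is integral. It increases by $2$ across each window on which $R=0$, and it is constant elsewhere.

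\emph{Leaves.} For a clause $\mathcal C$, let $L_{\mathcal C}$ be the sum of $\beta_k$ over its positive literals and of $1-\beta_k$ over its negative literals. Set
\[
R_0=\sum_{\mathcal C}\Bigl(I[\omega_{2+8\Z}-2L_{\mathcal C}]-I[\omega_{6+8\Z}-2L_{\mathcal C}]\Bigr).
\]

\emph{Quantifiers.} For $1\le k\le n$, let $Z_k^+$ consist of the centers of the first two children of every $k$-block, and let $Z_k^-$ consist of the centers of the last two. Set
\[
R_k=I[\omega_{Z_k^+}-R_{k-1}]-I[\omega_{Z_k^-}-R_{k-1}].
\]
We claim that $R_k$ is integral and nonnegative, and that it vanishes at the ends of every $k$-block. Moreover, within distance $1$ of the center of the block it is a constant even integer, which is zero exactly when $\Phi_k$ is true on that block.

On a $0$-block, $R_0$ rises on $[8j+1,8j+3]$ to twice the number of violated clauses, and it falls back on $[8j+5,8j+7]$. This proves the claim for $k=0$. For $k\ge1$, the zero test shows that $R_k$ rises by $2$ in each of the first two children in which $\Phi_{k-1}$ is true. It is constant on the third child. The last two children repeat the assignments of the first two, so $R_k$ falls by the same amounts. Its central value is zero exactly when $\Phi_{k-1}$ fails for both values of $\xi_k$. This proves the claim.

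With $Z=\{P_n/2\}$ we obtain $I[\omega_Z-R_n]-\frac12I[\omega_Z]=\chi\varrho$. This last window is a combination of ramps. All other windows, and all $\beta_k$, have $O(1)$ pieces per period and are supplied by Lemma~\ref{lem:periodic}. \qed
\end{proof}

\section{Relays from Non-Euclidean Geometry}\label{sec:relay}

We use two simple observations. First, if $|v|\le2$ on $[0,T]$, then the unit $\dot u\in\psi(v-au)$ has $|au|\le2$ there by~\eqref{eq:scalar}. Hence $|\dot u|\le4^s$ and $|au|\le4^saT$. So the \emph{leak} $au$ can be made as small as desired on $[0,T]$ by decreasing $a$.

Second, the choice $v=1$ gives a \emph{clock} $\dot\tau\in\psi(1-a\tau)$. For any $h>0$ and small $a$, it satisfies $1-h\le\dot\tau\le1$ on $[0,T]$.

\begin{lemma}[Approximate relay]\label{lem:relay}
Let $v$ be a signal with $|v|\le1$ on $[0,T]$, and let $0<\delta\le c_p$. One can append $O(\log(1/\delta))$ units, or a single unit if $p=\infty$, whose last coordinate $u$ satisfies $|\dot u|\le C_p$ on $[0,T]$ and
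\[
|\dot u(t)\mp1|\le\delta\quad\text{whenever $\delta\le t\le T$ and $\pm v\ge\delta$ on $[t-\delta,t]$.}
\]
The new coefficients have bit size polynomial in that of $v$, in $\log T$, and in $\log(1/\delta)$.
\end{lemma}
\begin{proof}
For $p=\infty$, use $\dot u\in\Sign(v-au)$ with $aT<\delta$. Let $p$ be finite, and put
\[
r=\min\{s,1/s\}<1,\qquad\phi(v)=\sign(v)|v|^r .
\]
The iterates of $\phi$ converge to $\sign$, so we first implement $\phi$.

\emph{One power gate.} Let $v$ be any signal with $|v|\le2$ on $[0,T]$. Take $h$ small, $K$ large, and a clock with $|\dot\tau-1|\le h^2$. Append two units $u_1,u_2$ and define a signal $\zeta$ as follows. If $s<1$, use
\[
\dot u_1=\psi(v-au_1),\qquad\dot u_2=\psi(1+h\zeta),\qquad\zeta=K\Bigl(u_1-\frac{u_2-\tau}{sh}\Bigr).
\]
If $s>1$, use
\[
\dot u_1=\psi(1+hv-au_1),\qquad\dot u_2=\psi(\zeta),\qquad\zeta=K\Bigl(\frac{u_1-\tau}{sh}-u_2\Bigr).
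\]
The diagonal coefficient of $u_2$ is $K/s$ or $K$, respectively, and we choose it to be a square. Choose $a$ so that $|au_1|\le h^{2/r}$ on $[0,T]$. Let $Q(\zeta)=\sign(\zeta)|\zeta|^{\max\{s,1\}}$. Since $\psi(1+h\zeta)=1+sh\zeta+O(h^2)$, in both cases
\[
\dot\zeta=K\bigl(Q(\phi(v))-Q(\zeta)+O(h)\bigr)
\]
as long as $|\zeta|\le2$. The implied constant depends only on $p$.

Fix a small $\iota>0$. If $|\zeta-\phi(v)|\ge\iota$, then $|Q(\zeta)-Q(\phi(v))|\ge c_p\iota^{\max\{s,1\}}$. We choose $h$ and $K$ so that $\zeta$ then moves toward $\phi(v)$ with speed at least $4/\iota$. Since $\zeta(0)=0$ and $|\phi(v)|\le2^r<2-\iota$, the bound $|\zeta|\le2$ persists. Moreover,
\begin{equation}
v\in[v',v'']\text{ on }[t-\iota,t]\quad\Longrightarrow\quad\zeta(t)\in[\phi(v')-\iota,\ \phi(v'')+\iota].
\label{eq:power}
\end{equation}

\emph{Iteration.} Choose $k=O(\log(1/\delta))$ with $\delta^{r^k}\ge1-\delta^2$. Connect $k$ power gates in series, with $\iota=\delta^3/k$ and outputs $\zeta_1,\dots,\zeta_k$. Suppose that $v\ge\delta$ on $[t-\delta,t]$. Induction with~\eqref{eq:power} gives
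\[
\delta^{r^j}(1-j\iota/\delta)\le\zeta_j\le1+j\iota\qquad\text{on }[t-\delta+j\iota,\,t].
\]
Hence $|\zeta_k(t)-1|\le2\delta^2$. Negative inputs are treated in the same way. A final unit $\dot u=\psi(\zeta_k-au)$ with leak at most $\delta^2$ has the stated properties. \qed
\end{proof}

\begin{proposition}[A cascade for $\Phi$]\label{prop:answer}
Let $N\ge n$, $T=P_N$, and $0<\iota<1$. In time polynomial in $\ell$, $N$, and $\log(1/\iota)$, one can construct a cascade with a signal $\alpha$ such that $|\alpha-\chi\varrho|\le\iota$ on $[0,T]$.
\end{proposition}
\begin{proof}
We simulate the circuit of Proposition~\ref{prop:circuit} gate by gate. Let $W\ge1$ bound the sum of the absolute coefficients in each gate input and in the output. Start with a clock $\hat q_0=\tau$ such that $|\dot\tau-1|\le\delta$, and put $e_0=\delta T$.

Suppose that $|\hat q_i-q_i|\le e_{j-1}$ for all $i<j$, where $e_0\le e_{j-1}<1/(3W)$. Form $\hat v_j$ from the $\hat q_i$ with the coefficients of $v_j$. Apply Lemma~\ref{lem:relay} to $\hat v_j/(W(T+1))$, and set $\hat q_j=(u+\tau)/2$. If $|v_j|>3We_{j-1}$ on $[t-\delta,t]$, then the relay input has the sign of $v_j$ and magnitude at least $\delta$ on that interval. In that case $|\dot{\hat q}_j(t)-\dot q_j(t)|\le\delta$.

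On each unit interval, $v_j$ has a nonzero integer slope or is a nonzero integer constant. So the set $\{|v_j|\le3We_{j-1}\}$ meets it in an interval of length at most $6We_{j-1}$. The exceptional times $t$ therefore have measure at most $T(6We_{j-1}+\delta)+\delta$. On them the error in the derivative is at most $C_p$. We may thus take $e_j=C_pWT\,e_{j-1}$. For a circuit with $J$ gates and $C_p\ge3$, the choice $\delta=\iota\,(C_pWT)^{-J-2}$ completes the proof. \qed
\end{proof}

\begin{corollary}[Exponentially many switches]\label{cor:switch}
For every $n$ there is a strongly convex quadratic in $O(n)$ variables for which one partial derivative changes sign at least $5^n$ times along the sign flow.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:periodic}, a circuit with $O(n)$ gates produces $I[\omega_{2+8\Z}]$ on $[0,P_n]$. Simulate it as above, with one unit per gate. The residual of the last unit is negative at the times $8j+2$ and positive at the times $8j+6$. Apply Proposition~\ref{prop:embed} without registers and with $\varepsilon$ small. Then $M$ is invertible, and the last partial derivative is a positive multiple of $z_m$. \qed
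\end{proof}

\section{Reading the Answer at the Endpoint}\label{sec:readout}

Proposition~\ref{prop:answer} controls $\alpha$ only up to time $T$. Afterwards $\alpha$ may become very large. It finally tends to its equilibrium value $\alpha^*$, which can be found by solving a linear system. The registers must record the early behavior of $\alpha$ and ignore the rest.

\subsection{Finite Exponents}
Here we weight the answer by a signal that is negligible after time $T$.

\begin{proof}[of Theorem~\ref{thm:main} for $1<p<\infty$]
By padding, we may assume that $\ell$ is large in terms of $p$. Apply Proposition~\ref{prop:answer} with $N=n+\ell$ and with $\iota$ a small constant depending on $p$. Let $T_0\in[P_n,4P_n)$ be a power of $4$. Append a clock $\dot\tau=\psi(1-a\tau)$ with $aT(3+|\alpha^*|)\le\iota$.

\emph{A fading weight.} Append two units
\[
\dot u_j=\psi(\zeta_j),\qquad\zeta_j=j+(\tau-u_j)/T_0,\qquad j=1,2 .
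\]
They satisfy $T_0\dot\zeta_j=\dot\tau-\psi(\zeta_j)$. The signal $e=\zeta_2-\zeta_1$ has $e(0)=1$ and $T_0\dot e=\psi(\zeta_1)-\psi(\zeta_2)$. It is therefore nonnegative and nonincreasing for all time. On $[0,T]$ we have $\psi(1/2)\le\dot\tau\le1$, so $\zeta_j\in[1/2,2]$ and
\begin{equation}
\exp(-C_pt/T_0)\le e(t)\le\exp(-c_pt/T_0).
\label{eq:weight}
\end{equation}

\emph{Four registers.} Put $v_\pm=3\pm\alpha-(3\pm\alpha^*)\,a\tau$. Then $|v_\pm-(3\pm\chi\varrho)|\le2\iota$ on $[0,T]$. At the equilibrium, $a\tau=1$ and $\zeta_1=\zeta_2=0$. Hence $v_\pm$ and $e$ vanish there and are linear in the residual. Attach registers $w_1,\dots,w_4$ with inputs $v_++e$, $v_+$, $v_-+e$, $v_-$. Along the unperturbed cascade, define
\[
D=\sign(s-1)\bigl[\psi(v_++e)-\psi(v_+)-\psi(v_-+e)+\psi(v_-)\bigr].
\]
On $[0,T]$ the bracket equals $e\,(v_+-v_-)\,\psi''(\zeta)$ for some $\zeta\in[1,6]$. On this interval $\psi''$ has the sign of $s-1$ and magnitude between $c_p$ and $C_p$. Thus $\chi D\ge e\,(c_p\varrho-C_p\iota)$. Since $\varrho=1$ on $[T_0,2T_0]\subset[0,T]$, estimate~\eqref{eq:weight} gives, for small $\iota$,
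\[
\chi\int_0^TD\ge4\gamma,\qquad\text{where }\gamma=c_pT_0 .
\]

\emph{The remaining time.} By~\eqref{eq:tail}, for every $\nu>0$ there is a time $t\le C\nu^{-s}$ with $|z(t)|\le\nu$. A second use of~\eqref{eq:tail} gives a moderate $T_1\ge T$, independent of $\varepsilon$, after which the four registers move by at most $\gamma$ in total.

On $[T,T_1]$ the signals $v_\pm$ have a moderate bound, while $e\le\exp(-c_p5^\ell)$. Since $\psi$ is locally H\"older with exponent $\min\{s,1\}$, we get
\[
\int_T^{T_1}|D|\le C\exp(-c_p5^\ell)\le\gamma .
\]
The last step holds for large $\ell$, because $\log C$ is polynomial in $\ell$.

Finally, choose $\varepsilon$ so small that replacing $\bar z$ by $z$ changes $\int_0^{T_1}D$ by at most $\gamma$. This is possible by~\eqref{eq:close}. By~\eqref{eq:register}, every endpoint then satisfies
\[
\chi\sign(s-1)(w_1-w_2-w_3+w_4)\ge\gamma .
\]
The last four coordinates of $x$ are a common moderate multiple of the $w_j$. Rescaling $y$ completes the proof. \qed
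\end{proof}

\subsection{The Sign Flow}
For $p=\infty$ we can do better. The answer gives one of two slow coordinates a small head start, and the register records which of them is ahead for almost the entire run.

\begin{proposition}[A persistent answer]\label{prop:sign}
From $\Phi$ one can construct in polynomial time a matrix $M\in\Q^{(d-1)\times d}$ of full row rank, a rational vector $y$, and a moderate $\gamma>0$ with the following property. Every trajectory of the sign flow reaches its endpoint by time $0.99$ and satisfies
\[
\chi\,\partial_df(x(t))\le-\gamma\qquad\text{for }0.01\le t\le0.98 .
\]
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:answer} with $N=n$ and $\iota=1/2$. Then $\chi\alpha\in[1/2,3/2]$ on $[T-2,T]$. By Lemma~\ref{lem:stable} and by~\eqref{eq:tail} with $s=0$, there is a moderate $B\ge T$ such that $|\alpha|\le B$ for all time and $\alpha=\alpha^*$ for $t\ge B$.

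Append $\dot u_1\in\Sign(T-u_1)$, so that $u_1=\min\{t,T\}$. With $K=10^4B^2$, append
\[
\dot u_2\in\Sign(Kv-u_2),\qquad v=u_1-(T-1)+\frac{\alpha}{2B}.
\]
We have $v\le-1/2$ for $t\le T-2$ and $v\ge1/2$ for $t\ge T$. For $t\le B$ we also have $|u_2|/K\le1/(8B)$. On $[T-2,T]$, therefore,
\[
v-u_2/K\in t-(T-1)+\chi\Bigl[\frac1{8B},\frac7{8B}\Bigr].
\]
So $\dot u_2=-1$ before the interval $T-1-\chi[\frac1{8B},\frac7{8B}]$, and $\dot u_2=1$ from the end of this interval until time $B$. It follows that
\[
u_2(B)=B-2(T-1)+\chi\vartheta\qquad\text{with }\frac1{4B}\le\vartheta\le\frac7{4B}.
\]
For $t\ge B$ the signal $v$ equals the known constant $v^*=1+\alpha^*/(2B)$. Put $S=Kv^*+2(T-1)$. Then $Kv-u_2=(S-\chi\vartheta-t)_+$ for $t\ge B$.

Append $\dot u_3\in\Sign(S-u_3)$, so that $S-u_3=(S-t)_+$. Attach one register with input $(S-u_3)-(Kv-u_2)$. This input is linear in the residual, and it equals $\chi\vartheta$ on $[B,S-1]$. The whole residual $\bar z$ vanishes at time $S+1$.

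Take $\varepsilon$ small in Proposition~\ref{prop:embed}. By~\eqref{eq:close}, $\chi\langle c_1,z\rangle\ge1/(8B)$ on $[B,S-1]$. By~\eqref{eq:close} and~\eqref{eq:tail}, the endpoint is reached by time $S+2$. Recall that $\partial_df=-\varepsilon^{2(m+1)}\langle c_1,z\rangle$. Since $S\ge5000B^2$, multiplying $y$ by $0.99/(S+2)$ gives the claim. \qed
\end{proof}

\section{Small Coefficients, the $\ell_1$ Flow, and Discrete Methods}\label{sec:robust}

The three parts of Theorem~\ref{thm:coarse} follow from Proposition~\ref{prop:sign} and one perturbation estimate.

\subsection{Approximate Sign Trajectories}
Let $0.99\le t_1\le1$ and $0<\delta\le0.01$. Consider an absolutely continuous curve $x:[0,t_1]\to\R^d$ with $x(0)=0$, and write $g=\nabla f(x)$. We call it a \emph{$\delta$-trajectory} if there are absolutely continuous functions $\tau_1,\dots,\tau_d$ such that
\begin{equation}
|\tau_i(t)-t|\le\delta,\qquad|\dot x_i|\le\dot\tau_i,\qquad g_i\dot x_i\le-\dot\tau_i\,(|g_i|-\delta)\ \text{ for }t\ge\delta .
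\label{eq:approx}
\end{equation}
Thus each coordinate follows its sign approximately, on its own clock.

\begin{lemma}[Tracking]\label{lem:track}
For any instance of~\eqref{eq:ls}, any sign-flow trajectory $\bar x$, and any $\delta$-trajectory $x$, we have $\|M(x-\bar x)\|_2^2\le C\delta$ on $[0,t_1]$. For the instance of Proposition~\ref{prop:sign} and $\delta$ small enough,
\begin{equation}
\chi x_d(t_1)\ge0.93,\qquad|x(t_1)|\le1.01,\qquad f(x(t_1))\le C\delta .
\label{eq:tracked}
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar g=\nabla f(\bar x)$. For $t\ge\delta$, we have
\[
(g_i-\bar g_i)\dot x_i\le\dot\tau_i(|\bar g_i|-|g_i|+\delta),\qquad-(g_i-\bar g_i)\dot{\bar x}_i\le|g_i|-|\bar g_i| .
\]
Summing gives
\[
\frac d{dt}\,\frac12\|M(x-\bar x)\|_2^2\le\sum_i(1-\dot\tau_i)(|g_i|-|\bar g_i|)+\delta\sum_i\dot\tau_i .
\]
The functions $|g_i|-|\bar g_i|$ have supremum and total variation at most $C$. Integrate by parts, using $|t-\tau_i|\le\delta$ and $|x-\bar x|\le4\delta$ on $[0,\delta]$. This proves the first claim, and with it the bound on $f(x(t_1))$.

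For small $\delta$ we obtain $\chi g_d\le-\gamma/2$ on $[0.01,0.98]$. There, \eqref{eq:approx} gives $\chi\dot x_d\ge(1-2\delta/\gamma)\dot\tau_d$. Hence
\[
\chi x_d(t_1)\ge(1-2\delta/\gamma)(0.97-2\delta)-(0.03+4\delta)\ge0.93 .
\]
Finally, $|x(t_1)|\le1+2\delta$. \qed
\end{proof}

In each case below, we check that the dynamics give a $\delta$-trajectory and then move by at most $0.01$. By~\eqref{eq:tracked}, the final point has $\chi x_d\ge0.92$ and $|x|\le1.02$, and $0.92>0.9\cdot1.02$. Throughout, $f$ is the instance of Proposition~\ref{prop:sign}.

\subsection{Small Integer Data}
\begin{proof}[of Theorem~\ref{thm:coarse}(i)]
Multiply $y$ by a large integer $\Theta$. Then multiply $M$ and $y$ by a common factor, so that all entries are multiples of $2^{-B}$ with absolute value below $1$. Here $B\ge2$ is polynomial in $\ell$ and $\log\Theta$. Each entry of $Mx-y$ can now be written as $\sum_{k=1}^B2^{-k}r_k(x)$, where the affine functions $r_k$ have coefficients in $\{0,\pm1\}$. Replace this row by the $B$ rows
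\[
e_k=r_k(x)+Y_k-2Y_{k-1},\qquad k=1,\dots,B,\qquad Y_0=Y_B=0,
\]
where each remaining $Y_k$ is the sum of its own $Bd+1$ new variables. All data now lie in $\{0,\pm1,\pm2\}$.

As $Y$ varies, $(e_k)$ ranges over the hyperplane $\sum_k2^{-k}e_k=\sum_k2^{-k}r_k(x)$. Collecting all rows, the new objective is therefore
\[
F=\Bigl(\sum_{k=1}^B4^{-k}\Bigr)^{-1}f(x)+E,\qquad E=\tfrac12\|D(Y-Y^*(x))\|_2^2 .
\]
Here $D$ is the map $Y\mapsto(Y_k-2Y_{k-1})_k$, and $Y^*(x)=-D^+r(x)$. Since $\|DY\|_2\ge\|Y\|_2$, each entry of $Y^*(x(t))$ has speed at most $\sqrt B\,d$. Also $2E(0)\le Bd$.

Let $h=\nabla_YE$. Along the sign flow of $F$, we have $\langle h,\dot Y\rangle=-(Bd+1)\|h\|_1$. Hence
\[
\dot E\le-\|h\|_1\le-\sqrt{2E}.
\]
So $E=0$ from time $\sqrt{Bd}$ on, and from then on $x$ follows the sign flow of $f$.

Divide space and time by $\Theta$. For large $\Theta$ we have $\sqrt{Bd}/\Theta\le\delta$, so $x$ is a $\delta$-trajectory with $\tau_i=t$ and $t_1=1$. By~\eqref{eq:tracked} and~\eqref{eq:arrival}, the endpoint is reached by time $1.01$. The new variables are then also bounded by $1.01$. It remains to list $x_d$ last. \qed
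\end{proof}

\subsection{The Greedy Coordinate Flow}
\begin{proof}[of Theorem~\ref{thm:coarse}(ii)]
Use variables $x^+,x^-\in\R^d$, and put $x=x^+-x^-$ and $\tau=x^++x^-$. For a large square $K$, let
\[
F=f(x)+\frac K2\sum_i(1-\tau_i)^2,\qquad\text{so that}\qquad\frac{\partial F}{\partial x_i^\pm}=\pm g_i-K(1-\tau_i).
\]
Let $G$ bound $|\nabla f|$ on $[-2,2]^d$, and put $\delta=G/K$. Consider the $\ell_1$ flow of $F$ while $|x|\le2$, the spread $\max\tau_i-\min\tau_i$ is at most $2\delta$, and the mean of the $\tau_i$ is at most $1-4\delta$.

During this period all partial derivatives are negative. So all variables are nondecreasing and $\sum_i\dot\tau_i=1$. In particular, $|\dot x_i|\le\dot\tau_i$ and $|x|\le1$. Only variables whose derivative has maximal magnitude can move, and the larger magnitude in pair $i$ is $K(1-\tau_i)+|g_i|$. Pair $i$ therefore moves only if $\tau_i\le\min_j\tau_j+\delta$, and the spread stays at most $\delta$. Thus the period lasts until the mean reaches $t_1=1-4\delta$.

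Within pair $i$, the variable $x_i^\pm$ moves only if $\pm g_i\le0$. Hence $g_i\dot x_i=-\dot\tau_i|g_i|$. With the mean of the $\tau_i$ as time, $x$ is a $\delta$-trajectory on $[0,t_1]$.

At time $t_1$ we have $F\le C\delta+\frac K2d(5\delta)^2\le C\delta$. The Hessian of $F$ is block diagonal in the coordinates $(x,\tau)$, so its least positive eigenvalue has a moderate lower bound independent of $K\ge1$. By~\eqref{eq:arrival}, the remaining $\ell_1$ length is at most $0.01$ for large $K$. It remains to list $x_d^+$ and $x_d^-$ last. \qed
\end{proof}

After rescaling $y$, these two proofs also give Theorem~\ref{thm:main} for $p=\infty$ and $p=1$.

\subsection{Scaled and Face-Aware SignGD}
\begin{proof}[of Theorem~\ref{thm:coarse}(iii)]
Add a new variable $x'$, listed first, and the term $L_0(x')^2/2$, where $L_0$ is a large square. This variable stays at zero, and every valid smoothness constant satisfies $L\ge L_0$. Since $f(x_k)$ is nonincreasing, $\|g_k\|_1\le C$. Hence $\eta_k\le C/L_0$, with $C$ independent of $L_0$.

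The descent inequality in~\eqref{eq:scheme} and the bound $\|g_k\|_1^2\ge2\mu f(x_k)$ give
\begin{equation}
\sqrt{f(x_k)}-\sqrt{f(x_{k+1})}\ge\frac{\rho}{4}\sqrt{2\mu}\;\eta_k .
\label{eq:length}
\end{equation}
So $\sum_k\eta_k<\infty$, and the iterates converge to a solution.

Interpolate the iterates linearly, giving step $k$ the duration $\eta_k$, and extend the curve by its limit. The gradient changes by at most $C/L_0$ during a step. A coordinate is damped only after a crossing, when $|g_{k,i}|\le C/L_0$. The curve therefore satisfies~\eqref{eq:approx} with $\tau_i=t$, $t_1=1$, and $\delta=C/L_0$. By~\eqref{eq:tracked} and~\eqref{eq:length}, it moves by at most $0.01$ after time $1$ when $L_0$ is large. \qed
\end{proof}

\subsection{Consequences}

\begin{corollary}[No efficient description of the bias]\label{cor:nobias}
\begin{itemize}
\item[(i)] Let $p$ be as in Theorem~\ref{thm:main}. Suppose that a polynomial-time verifier accepts, on every instance, some point together with a certificate of polynomial size. Suppose also that it accepts only points within $\ell_\infty$ distance $1/5$ of an endpoint. Then $\mathrm{NP}=\mathrm{PSPACE}$.
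\item[(ii)] Let $\mathcal R_{M,y}(x)$ be convex in $x$, with rational values computable in polynomial time from rational $M,y,x$. Suppose that it always has a unique minimizer on $\{Mx=y\}$, and that this minimizer is an endpoint of the sign flow. Then $\mathrm P=\mathrm{PSPACE}$.
\end{itemize}
\end{corollary}
\begin{proof}
In (i), $\Phi$ is true exactly when some accepted point has $\langle c,x\rangle>0$. In (ii), use Proposition~\ref{prop:sign}. The solution set is a line, and every endpoint lies in $[-1,1]^d$ and has $\chi x_d\ge0.9$. Ternary search on this segment finds the sign of $x_d$. \qed
\end{proof}

\begin{remark}[Completeness]
Along the sign flow, $\nabla f(x(t))$ does not depend on the trajectory, by Lemma~\ref{lem:track}. The same lemma shows that constant-step SignGD with a small moderate step computes it on $[0,1]$ to any moderate accuracy. This uses only polynomial space, since the iterates lie on a lattice. By Proposition~\ref{prop:sign}, deciding the sign of $\partial_df(x(1/2))$, given a positive rational lower bound on its magnitude, is therefore PSPACE-complete.
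\end{remark}

\begin{remark}[Spectral descent]
For $X\mapsto f(\operatorname{diag}X)$, the gradient is a diagonal matrix. Any spectral-norm steepest velocity satisfies $|\dot X_{ii}|\le1$ and $\sum_ig_i\dot X_{ii}=-\|g\|_1$. The diagonal of $X$ thus follows the sign flow of $f$, and the endpoint of the spectral flow on matrix least squares is also PSPACE-hard to compute.
\end{remark}

\section{Conclusions}

On least squares, the Euclidean flow selects a solution that is given by a formula. For every other rational exponent, and for $p=\infty$, the selected solution can encode an arbitrary polynomial-space computation. For the sign flow this is visible in the sign of one dominant coordinate, and it carries over to scaled SignGD and to the safeguarded face-aware rules. Finite-time convergence is compatible with exponentially many switches, and no polynomial-time method can predict their outcome unless $\mathrm P=\mathrm{PSPACE}$.

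These are worst-case results, and the instances are exponentially ill-conditioned. For $1<p<\infty$, the proof gives hardness only at exponentially small relative accuracy. It remains open whether constant relative accuracy is tractable for these exponents, and whether the endpoint of the sign flow can be computed efficiently for random or randomly perturbed data.

\begin{thebibliography}{99}
\bibitem{adler} Adler, I., Papadimitriou, C., Rubinstein, A.: On simplex pivoting rules and complexity theory. In: IPCO (2014)
\bibitem{aubin} Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer (1984)
\bibitem{balles} Balles, L., Pedregosa, F., Le Roux, N.: The geometry of sign gradient descent. arXiv:2002.08056 (2020)
\bibitem{bennett} Bennett, C.H.: Logical reversibility of computation. IBM J. Res. Dev. 17, 525--532 (1973)
\bibitem{bernstein} Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., Anandkumar, A.: signSGD: compressed optimisation for non-convex problems. In: ICML (2018)
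\bibitem{brezis} Br\'ezis, H.: Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973)
\bibitem{chatz} Chatziafratis, V., Roughgarden, T., Wang, J.R.: On the computational power of online gradient descent. In: COLT (2019)
\bibitem{efron} Efron, B., Hastie, T., Johnstone, I., Tibshirani, R.: Least angle regression. Ann. Statist. 32, 407--499 (2004)
\bibitem{fearnley} Fearnley, J., Savani, R.: The complexity of the simplex method. In: STOC (2015)
\bibitem{gunasekar} Gunasekar, S., Lee, J., Soudry, D., Srebro, N.: Characterizing implicit bias in terms of optimization geometry. In: ICML (2018)
\bibitem{hastie} Hastie, T., Taylor, J., Tibshirani, R., Walther, G.: Forward stagewise regression and the monotone lasso. Electron. J. Stat. 1, 1--29 (2007)
\bibitem{jacobs} Jacobs, T., Zhou, C., Burkholz, R.: Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064 (2026)
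\bibitem{kawamura} Kawamura, A.: Lipschitz continuous ordinary differential equations are polynomial-space complete. Comput. Complexity 19, 305--332 (2010)
\bibitem{klee} Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III, pp. 159--175. Academic Press (1972)
\bibitem{leplat} Leplat, V., Mayorga, S., Hildebrand, R., Gasnikov, A.: Norm-constrained flows and sign-based optimization: theory and algorithms. arXiv:2508.18510 (2025)
\bibitem{li} Li, J., Tang, X., Zou, D.: The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557 (2026)
\bibitem{mairal} Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: ICML (2012)
\bibitem{stockmeyer} Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In: STOC (1973)
\bibitem{utkin} Utkin, V.I.: Sliding Modes in Control and Optimization. Springer (1992)
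\bibitem{wilson} Wilson, A.C., Roelofs, R., Stern, M., Srebro, N., Recht, B.: The marginal value of adaptive gradient methods in machine learning. In: NeurIPS (2017)
\end{thebibliography}

\end{document}
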